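# Short proofs of consensus conditions for continuous-time multi-agent systems with time-delays and measurement noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the stochastic consensus theorems of Zong, Li and Zhang for first-order agents on a fixed graph with uniform time-delays. For additive noises and a nonnegative gain with divergent integral, a gain that attenuates the noises also makes the delay asymptotically negligible. One deterministic lemma then yields necessary and sufficient conditions for mean square and almost sure weak consensus, with no bound on the delay and no resolvent estimate. One clause of the original theorems needs correction: square integrability of the gain is necessary for strong consensus when every agent has a neighbor, but not when there is a leader. For linearly bounded multiplicative noises on a connected undirected graph, one identity for the variance gives both the sufficient and the necessary condition on a constant gain, together with the original convergence rates. No Lyapunov functional is constructed.

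*Key words:* multi-agent system; time-delay; measurement noise; stochastic consensus; stochastic approximation.

## 1 Introduction

In a consensus protocol, each agent moves toward its neighbors according to measured relative states. The measurements usually arrive late and contain errors, and the basic design question is which control gains still bring the agents together.

For noise-free networks, Olfati-Saber and Murray (2004) found the largest uniform delay that an undirected network tolerates. For delay-free networks with additive noises, decaying gains were studied by Huang and Manton (2009) in discrete time and by Li and Zhang (2009) in continuous time. Multiplicative noises vanish at consensus, so a constant gain can suffice (Ni and Li, 2013; Li, Wu and Zhang, 2014). Zong, Li and Zhang (2018) treated both kinds of noises without delay.

For delay and additive noises together, Liu, Liu, Xie and Zhang (2011) obtained mean square consensus on balanced graphs. Zong, Li and Zhang (2019), cited below as [ZLZ] with the numbering of the arXiv version, covered general digraphs, almost sure consensus and multiplicative noises. Their additive proofs estimate the resolvent of a time-varying delay equation, run inductions along Jordan chains, and import the delay-free theorems. The recent discrete-time analysis of Wang, Zong, Wang and Zhang (2026) also proceeds through resolvents and Jordan chains. The multiplicative proof in [ZLZ] uses a degenerate Lyapunov functional for sufficiency and a separate computation for necessity.

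This paper replaces those arguments by two elementary observations.

1) **Additive noises.** Let the gain satisfy $c\ge0$ and $\int_0^\infty c=\infty$, and let the graph contain a spanning tree. Cut time into windows on which $\int c=1$, and let $v_l$ be the integral of $c^2$ over the $l$th window. Consensus forces $v_l\to0$. By the Cauchy–Schwarz inequality the window has length at least $1/v_l$, so any fixed delay becomes negligible. For every delay we obtain the following.

- Mean square weak consensus holds if and only if $v_l\to0$. Both the sufficient and the necessary condition of [ZLZ, Theorem 3.2] are equivalent to this.
- Almost sure weak consensus holds if and only if $\sum_l e^{-\varepsilon/v_l}<\infty$ for all $\varepsilon>0$. This implies [ZLZ, Theorem 3.5].
- If every agent has a neighbor, strong consensus in either sense holds if and only if $\sum_l v_l<\infty$.

2) **Multiplicative noises.** Over one delay interval, the drift is already known at the start of the interval, so it is orthogonal to the new noise. For connected undirected graphs and linearly bounded intensities, this gives all of [ZLZ, Theorem 4.2]. The range of gains is larger when the measurement delay is positive, and the necessary condition holds without a relation between the two delays.

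3) **A correction.** Theorems 3.4 and 3.6 of [ZLZ] state that strong consensus always requires $\int_0^\infty c^2<\infty$. This clause fails when some agent has no neighbor. We prove the rest of both theorems and give the exact condition in the exceptional case.

Several ingredients are borrowed. Testing the noise on windows of fixed accumulated gain is the condition of Kushner and Clark (1978). For its necessity, and for the decomposition of the noise used in Lemma 3.2, see Wang, Chong and Kulkarni (1996). That vanishing step sizes suppress delays is familiar in asynchronous stochastic approximation (Borkar, 1998). For zero delay and positive gain, our two criteria for weak consensus become, after a time change, those of Appleby, Cheng and Rodkina (2013), who build on Chan and Williams (1989). The argument closest to Section 4 is that of Haskovec (2020) for a scalar equation. He bounds the same increment inside a Lyapunov functional, using Young's inequality where we use orthogonality. No result of these papers or of [ZLZ] is assumed below.

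Section 2 sets up the model. Sections 3 and 4 treat additive and multiplicative noises. Section 5 gives two examples, and Section 6 concludes. The noise-free Theorem 3.7 of [ZLZ] is not considered.

**Notations.** $\mathbf 1_N$ is the all-ones vector. Vectors and matrix-valued states carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Linear maps carry the operator norm. The letter $C$ denotes finite constants that may change from line to line.

## 2 Problem formulation

Let $\mathcal G$ be a digraph on $N\ge2$ agents. Put $a_{ij}=1$ if $j$ is a neighbor of $i$, meaning that $i$ receives information from $j$, and $a_{ij}=0$ otherwise. The Laplacian is given by $(\mathcal Ly)_i=\sum_j a_{ij}(y_i-y_j)$. With $\Delta_{ji}=x_j-x_i$, the states $x_i(t)\in\mathbb R^n$ obey

$$dx_i(t)=c(t)\sum_{j=1}^N a_{ij}\big[\Delta_{ji}(t-\tau_1)\,dt+f_{ji}(\Delta_{ji}(t-\tau_2))\,dw_{ji}(t)\big].\tag{1}$$

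Here $c$ is a scalar gain and $\tau_1,\tau_2\ge0$. The initial data $\psi$ are deterministic and continuous on $[-\tau,0]$, where $\tau=\max\{\tau_1,\tau_2\}$.

**Assumption 2.1.** The $w_{ji}$ are independent standard Brownian motions with respect to a filtration $\{\mathcal F_t\}$.

The intensities $f_{ji}$ will be Borel functions of at most linear growth, and our statements concern every continuous adapted solution. The usual Gronwall estimate gives $\mathbb E\sup_{s\le t}\|x_i(s)\|^2<\infty$, so the stochastic integrals below are martingales.

**Definition 2.1.** The agents reach *mean square* (respectively *almost sure*) *weak consensus* if, for all initial data, every difference $x_i(t)-x_j(t)$ tends to zero in mean square (respectively almost surely). The consensus is *strong* if all $x_i(t)$ converge in that sense to a common random vector $x^*$. It is an *asymptotically unbiased average-consensus* if moreover $\mathbb Ex^*=\frac1N\sum_i x_i(0)$.

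We need one classical fact about graphs (see Ren and Beard, 2005), and recall its proof.

**Lemma 2.1.** *Zero is a semisimple eigenvalue of $\mathcal L$, and the other eigenvalues have positive real parts. Zero is simple if and only if $\mathcal G$ contains a spanning tree.*

**Proof.** The first assertion follows from Gershgorin's theorem and the boundedness of the stochastic matrices $e^{-t\mathcal L}$, $t\ge0$.

Call a nonempty set of agents closed if it contains the neighbors of its members. If $\mathcal Ly=0$, the sets where $y$ is largest and smallest are closed. The root of a spanning tree lies in both, so $y$ is constant. Without a spanning tree there are two disjoint closed sets: a minimal one, and the set of agents it cannot reach. Each supports a left null vector of $\mathcal L$, because its principal submatrix has zero row sums. ∎

Write $x$ for the $N\times n$ matrix with rows $x_i^T$. Then (1) reads $dx=-c\,\mathcal Lx(t-\tau_1)\,dt+dZ$, where the rows of $Z$ are orthogonal martingales starting at zero. Put

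$$P=I_N-\tfrac1N\mathbf 1_N\mathbf 1_N^T,\qquad \delta=Px,\qquad M=PZ,\qquad H=\{y\in\mathbb R^{N\times n}:\mathbf 1_N^Ty=0\}.$$

Weak consensus means $\delta\to0$. Since $\mathcal LP=\mathcal L$,

$$d\delta(t)=-c(t)A\delta(t-\tau_1)\,dt+dM(t),\qquad A=P\mathcal L|_H.\tag{2}$$

The projection $P$ has diagonal entries $\frac{N-1}N$, so the Itô isometry gives

$$\mathbb E\|M(t)\|^2=\tfrac{N-1}N\,\mathbb E\|Z(t)\|^2=\int_0^t q,\qquad q(t)=\tfrac{N-1}N\,c^2(t)\sum_{i,j}a_{ij}\,\mathbb E\|f_{ji}(\Delta_{ji}(t-\tau_2))\|^2.\tag{3}$$

The map $A$ is the action of $\mathcal L$ modulo consensus states. If $\mathcal G$ contains a spanning tree, Lemma 2.1 therefore provides $C_0,\alpha>0$ with

$$\|e^{-sA}\|\le C_0e^{-\alpha s},\qquad s\ge0.\tag{4}$$

## 3 Networks with time-delay and additive noises

**Assumption 3.1.** $f_{ji}\equiv\sigma_{ji}\mathbf 1_n$ with $\sigma_{ji}>0$. The gain $c\ge0$ is continuous on $(0,\infty)$ and square integrable near zero, so that (1) is defined.

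Assumptions 2.1 and 3.1 hold throughout this section, and $\tau_1\ge0$ is arbitrary. Let $\theta(t)=\int_0^t c$. The conditions considered in [ZLZ] are the following, with limits taken as $t\to\infty$.

- **(C1)** $\theta(t)\to\infty$.
- **(C2)** $\int_0^\infty c^2<\infty$.
- **(C3)** $c(t)\to0$.
- **(C4)**$_\rho$ $F_\rho(t):=\int_0^t e^{-\rho(\theta(t)-\theta(s))}c^2(s)\,ds\to0$.
- **(C5)** $c(t)\log\theta(t)\to0$.
- **(C5′)** $\liminf c(t)\log\theta(t)=0$.

Their conditions (C4) and (C4′) are (C4)$_\rho$ for two particular positive values of $\rho$.

Under (C1), define for $l=0,1,\dots$

$$T_l=\min\{t:\theta(t)=l\},\qquad v_l=\int_{T_l}^{T_{l+1}}c^2(t)\,dt>0.\tag{5}$$

Then $T_l\to\infty$, and $c(t)\,dt$ is a probability measure on each window $[T_l,T_{l+1}]$. By the mean value theorem, for $l\ge1$,

$$v_l=c(s_l)\quad\text{for some }s_l\in[T_l,T_{l+1}].\tag{6}$$

The first lemma is the reason that no stability theory for delay equations is needed.

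**Lemma 3.1.** *If (C1) holds and $v_l\to0$, then $\mu(t):=\int_{t-\tau_1}^t c\to0$.*

**Proof.** By Cauchy–Schwarz, $1\le v_l(T_{l+1}-T_l)$, so the windows are eventually longer than $\tau_1$. For large $l$ and $t\in[T_l,T_{l+1}]$, the same inequality then gives $\mu(t)^2\le\tau_1(v_{l-1}+v_l)$. ∎

We treat both modes of convergence at once. Let $X$ be either $H$ or $L^2(\Omega;H)$, and consider continuous $X$-valued functions $y$ and $m$ satisfying

$$y(t)=y(0)-\int_0^t c(s)Ay(s-\tau_1)\,ds+m(t),\qquad t\ge0.\tag{7}$$

Put $\omega_l(m)=\max_{T_l\le t\le T_{l+1}}\|m(t)-m(T_l)\|$, in the norm of $X$.

**Lemma 3.2.** *Assume (C1). If $y(t)\to0$, then $\omega_l(m)\to0$. The converse holds if $\mathcal G$ contains a spanning tree and $v_l\to0$.*

**Proof.** Equation (7) gives $\omega_l(m)\le(2+\|A\|)\sup_{s\ge T_l-\tau_1}\|y(s)\|$. This proves the first assertion.

For the converse, put $p(t)=m(T_{l+1})-m(T_l)$ on $[T_l,T_{l+1})$, and let $u(t)=m(t)-\int_0^t cp$. Then $u(T_l)=0$ for all $l$. On $[T_l,T_{l+1})$ we therefore have $\|p\|\le\omega_l(m)$ and $\|u\|\le2\omega_l(m)$. So $p,u\to0$, and it suffices to show that $z=y-u\to0$.

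For $t>\tau_1$ the function $z$ is piecewise $C^1$, with

$$\dot z(t)=c(t)\big[\eta(t)-Az(t-\tau_1)\big],\qquad \eta(t)=p(t)-Au(t-\tau_1)\to0.\tag{8}$$

Let $R(t)=1+\max_{0\le s\le t}\|z(s)\|$. Integrating (8) gives $\|z(t)-z(t-\tau_1)\|\le C\mu(t)R(t)$ for $t\ge2\tau_1$. By Lemma 3.1, (8) thus takes the form

$$\dot z=-cAz+cr,\qquad r(t)=\eta(t)+A\big(z(t)-z(t-\tau_1)\big),\qquad \|r(t)\|/R(t)\to0.$$

Given $\varepsilon\in(0,\frac12]$, choose $T$ so large that $\|r\|\le\varepsilon\alpha R/C_0$ on $[T,\infty)$. Variation of constants and (4) yield, for $t\ge T$,

$$\begin{aligned}\|z(t)\|&\le C_0e^{-\alpha(\theta(t)-\theta(T))}\|z(T)\|+\varepsilon R(t)\int_T^t\alpha e^{-\alpha(\theta(t)-\theta(s))}c(s)\,ds\\&\le C_0e^{-\alpha(\theta(t)-\theta(T))}\|z(T)\|+\varepsilon R(t).\end{aligned}$$

Hence $R(t)\le R(T)+C_0\|z(T)\|+\frac12R(t)$, so $R$ is bounded. The same estimate now gives $\limsup\|z(t)\|\le\varepsilon\sup R$, and $\varepsilon$ is arbitrary. ∎

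### 3.1 Mean square weak consensus

**Theorem 3.3.** *Weak consensus, in either sense, requires a spanning tree. If $\mathcal G$ contains a spanning tree and (C1) holds, then for any $\rho>0$ the following are equivalent:*

*(i) the agents reach mean square weak consensus;*

*(ii) $v_l\to0$;*

*(iii) condition* (C4)$_\rho$ *holds.*

**Proof.** Without a spanning tree, Lemma 2.1 gives a constant matrix $y$ with $\mathcal Ly=0$ and $Py\ne0$. If $x$ solves (1), so does $x+y$, and $Px$ and $Px+Py$ cannot both tend to zero.

Now suppose there is a spanning tree and (C1) holds. By (3), $q=\kappa c^2$ with a constant $\kappa>0$. In $X=L^2(\Omega;H)$ we thus have $\omega_l(M)=\sqrt{\kappa v_l}$. Lemma 3.2, applied to (2), gives (i)⇔(ii).

For $t\in[T_l,T_{l+1}]$,

$$e^{-\rho}v_l\le F_\rho(T_{l+1}),\qquad F_\rho(t)\le e^{\rho}\sum_{j=0}^l e^{-\rho(l-j)}v_j.$$

These bounds give (ii)⇔(iii). ∎

By (6), condition (C3) implies $v_l\to0$, and the converse holds for decreasing $c$. This recovers Corollary 3.3 of [ZLZ].

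**Corollary 3.4.** *Suppose that $\mathcal G$ contains a spanning tree and (C1) holds. Then (C3) is sufficient for mean square weak consensus. It is also necessary if $c$ is decreasing.*

**Remark 3.1.** Theorem 3.2 of [ZLZ] assumes in addition that

$$\tau_1\sup_{t\ge t_0}c(t)\,\max_j\frac{|\lambda_j|^2}{\operatorname{Re}\lambda_j}<1$$

for some $t_0$, where the $\lambda_j$ are the nonzero eigenvalues of $\mathcal L$. This bound is the hypothesis of their resolvent estimate. Lemma 3.1 makes both the bound and the estimate unnecessary.

### 3.2 Almost sure weak consensus

Here the exact condition is

- **(C6)** $\sum_l e^{-\varepsilon/v_l}<\infty$ for every $\varepsilon>0$.

**Theorem 3.5.** *Suppose that $\mathcal G$ contains a spanning tree and (C1) holds. Then the agents reach almost sure weak consensus if and only if (C6) holds. In particular, (C5) is sufficient and (C5′) is necessary.*

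**Proof.** Each entry of $M$ is a constant multiple of a process $m(t)=\int_0^t c\,db$, where $b$ is a standard Brownian motion depending on the entry. At least one of the constants is nonzero, since $\kappa>0$.

For such an $m$, the pathwise oscillations $\omega_l(m)$ are independent. They have the laws of $\sqrt{v_l}\,\zeta$, where $\zeta=\max_{[0,1]}|b|$. For $s\ge0$,

$$\tfrac17e^{-s^2}\le\mathbb P\{s<b(1)<s+1\}\le\mathbb P\{\zeta>s\}\le2e^{-s^2/2},$$

the last bound coming from the reflection principle. By the two Borel–Cantelli lemmas, $\omega_l(M)\to0$ almost surely if and only if (C6) holds. Since (C6) implies $v_l\to0$, the equivalence follows by applying Lemma 3.2 to each path, with $X=H$.

In (6) we have $l\le\theta(s_l)\le l+1$. Thus (C5) gives $v_l\log l\to0$, so that $e^{-\varepsilon/v_l}\le l^{-2}$ eventually, and (C6) holds. If (C5′) fails, then $v_l\log l\ge\varepsilon$ for some $\varepsilon>0$ and all large $l$. Then $e^{-\varepsilon/v_l}\ge1/l$, and (C6) fails. ∎

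**Remark 3.2.** Theorem 3.5 of [ZLZ] gives the necessity of (C5′) for undirected graphs. The proof above covers all digraphs.

### 3.3 Strong consensus

**Theorem 3.6.** *Suppose that $\mathcal G$ contains a spanning tree and (C1) holds.*

*(a) Condition (C2) implies both mean square and almost sure strong consensus.*

*(b) If every agent has a neighbor, strong consensus in either sense implies (C2).*

*(c) If some agent has no neighbor, strong and weak consensus are equivalent in each sense.*

**Proof.** Since zero is a simple eigenvalue, there is $\pi\in\mathbb R^N$ with $\pi^T\mathcal L=0$ and $\sum_i\pi_i=1$. By (1), the weighted average $\bar x=\sum_i\pi_ix_i$ satisfies

$$\bar x(t)=\bar x(0)+\sigma\mathbf 1_n\int_0^t c\,db,\qquad \sigma^2=\sum_{i,j}\pi_i^2a_{ij}\sigma_{ji}^2,$$

for a standard Brownian motion $b$. As $x_i-\bar x=\sum_j\pi_j(x_i-x_j)$, strong consensus amounts to weak consensus together with convergence of $\bar x$.

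(a) Condition (C2) says that $\sum_l v_l<\infty$. This implies $v_l\to0$, and also (C6) because $e^{-\varepsilon/v}\le v/\varepsilon$. Theorems 3.3 and 3.5 give weak consensus in both senses. The martingale $\bar x$ is bounded in $L^2$, so it converges in both senses.

(b) Here $\sigma>0$. If (C2) fails, the entries of $\bar x(t)$ are Gaussian with variances tending to infinity, so they do not converge even in distribution.

(c) An agent without neighbors never moves, and its state serves as $x^*$. ∎

**Remark 3.3.** Together with the first assertion of Theorem 3.3, parts (a) and (b) prove Theorems 3.4 and 3.6 of [ZLZ] without their delay bound, except for the necessity of (C2) in case (c). Section 5 shows that this remaining claim is false.

## 4 Networks with time-delays and multiplicative noises

**Assumption 4.1.** There is $\bar\sigma\ge0$ such that $\|f_{ji}(y)\|\le\bar\sigma\|y\|$ for all $y,i,j$.

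In this section $\mathcal G$ is undirected and connected, and the gain is a constant $c\equiv k$. Then $A=\mathcal L|_H$. Let $\lambda_2$ and $\lambda_N$ be the smallest and largest positive eigenvalues of $\mathcal L$. On $H$ define

$$\|y\|_{\mathcal L}^2=\langle y,\mathcal Ly\rangle=\tfrac12\sum_{i,j}a_{ij}\|y_j-y_i\|^2.$$

Then $\lambda_2\|y\|^2\le\|y\|_{\mathcal L}^2\le\lambda_N\|y\|^2$ and $\|\mathcal Ly\|_{\mathcal L}\le\lambda_N\|y\|_{\mathcal L}$. Put

$$V(t)=\mathbb E\|\delta(t)\|^2,\qquad W(t)=\mathbb E\|\delta(t)\|_{\mathcal L}^2,\qquad D(t)=\mathbb E\|\delta(t)-\delta(t-\tau_1)\|_{\mathcal L}^2.$$

We measure the delay and the noises by $h=k\lambda_N\tau_1$ and $\beta=\frac{N-1}Nk\bar\sigma^2$. By (3) and Assumption 4.1,

$$q(t)\le2k\beta\,W(t-\tau_2).\tag{9}$$

**Lemma 4.1.** *Let $\delta$ solve (2) with $c\equiv k$, where $M$ is any continuous $H$-valued martingale with $\mathbb E\|M(t)\|^2=\int_0^tq<\infty$. Then $V$ is locally absolutely continuous on $[0,\infty)$, and*

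$$\dot V(t)=-kW(t)-kW(t-\tau_1)+kD(t)+q(t)\qquad\text{for a.e. }t>0,\tag{10}$$

$$D(t+\tau_1)\le k^2\lambda_N^2\tau_1\int_{t-\tau_1}^tW+\lambda_N\int_t^{t+\tau_1}q\qquad\text{for }t\ge0.\tag{11}$$

**Proof.** Itô's formula gives $\dot V=-2k\,\mathbb E\langle\delta(t),\mathcal L\delta(t-\tau_1)\rangle+q$, which is (10) by polarization. Next,

$$\delta(t+\tau_1)-\delta(t)=-k\mathcal L\int_{t-\tau_1}^t\delta(s)\,ds+\big[M(t+\tau_1)-M(t)\big].$$

The first term is $\mathcal F_t$-measurable, and the second has conditional mean zero given $\mathcal F_t$. Their expected squared $\mathcal L$-norms therefore add. Cauchy–Schwarz in the first term gives (11). ∎

Sufficiency will follow from (10) and (11), and necessity from (10) and $D\ge0$. For $k>0$ and a rate $\gamma\ge0$, write

$$g=\frac{\gamma}{k\lambda_2},\qquad \Phi(\gamma)=1+(1-g)e^{-\gamma\tau_1}-h^2e^{\gamma\tau_1}-2(1+h)\beta e^{\gamma\tau_2}.$$

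**Theorem 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold, that $\mathcal G$ is undirected and connected, and that $c\equiv k$.*

*(a) If $k>0$ and*

$$\beta(1+h)+\tfrac12h^2<1,\tag{12}$$

*then the agents reach asymptotically unbiased average-consensus, in mean square and almost surely. Moreover, for every $\gamma\in(0,k\lambda_2]$ with $\Phi(\gamma)>0$,*

$$\sup_{t\ge0}e^{\gamma t}\,\mathbb E\|\delta(t)\|^2<\infty,\qquad \sup_{t\ge0}e^{\gamma t/2}\|\delta(t)\|<\infty\ \text{ a.s.}\tag{13}$$

*(b) In particular, suppose that*

$$0<k<\frac1{\lambda_N\tau_1+\frac{N-1}N\bar\sigma^2}.\tag{14}$$

*Then (12) holds, and (13) holds for all $0<\gamma\le\gamma_{\tau_2}$, where $\gamma_{\tau_2}$ is the positive root of*

$$2k\lambda_2\big(1-\beta e^{\gamma\tau_2}-h\big)-2\gamma-3h^2\gamma e^{\gamma\tau_1}=0.\tag{15}$$

*(c) Suppose that $\|f_{ji}(y)\|\ge\underline\sigma\|y\|$ for all $y,i,j$ and some $\underline\sigma>0$. Then, for any $\tau_1,\tau_2\ge0$, mean square weak consensus requires $0<k<\frac{N}{(N-1)\underline\sigma^2}$.*

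**Proof.** (a) Condition (12) says that $\Phi(0)>0$, so admissible rates $\gamma$ exist. Fix one. For $S\ge\tau_1$ put

$$I=\int_0^Se^{\gamma t}W(t)\,dt,\qquad Q=\int_0^Se^{\gamma t}q(t)\,dt.$$

Constants below do not depend on $S$. By (9), $Q\le C+2k\beta e^{\gamma\tau_2}I$.

Replacing $M(t)$ by $M(\min\{t,S\})$ in (2) changes nothing up to time $S$. In bounding $I$ we may therefore apply Lemma 4.1 with $q=0$ after $S$. Since $\gamma V\le kgW$, identity (10) gives

$$\frac d{dt}\big(e^{\gamma t}V\big)\le e^{\gamma t}\big[-k(1-g)W(t)-kW(t-\tau_1)+kD(t)+q(t)\big].$$

Integrate over $[\tau_1,S+\tau_1]$, divide by $e^{\gamma\tau_1}$, and use $V\ge0$ and $g\le1$. This gives the first inequality below. The second follows from (11) and Fubini's theorem.

$$\begin{aligned}k\big[1+(1-g)e^{-\gamma\tau_1}\big]I&\le C+Q+k\int_0^Se^{\gamma t}D(t+\tau_1)\,dt\\&\le C+(1+h)Q+kh^2e^{\gamma\tau_1}I.\end{aligned}$$

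Inserting the bound for $Q$ yields $k\Phi(\gamma)I\le C$. Letting $S\to\infty$, we obtain for the original solution

$$\int_0^\infty e^{\gamma t}W(t)\,dt<\infty.\tag{16}$$

By Itô's formula, $Y(t)=e^{\gamma t}\|\delta(t)\|^2$ is the sum of a martingale and an integral $\int_0^tG$, where

$$|G(t)|\le Ce^{\gamma t}\big(\|\delta(t)\|^2+\|\delta(t-\tau_1)\|^2+\|\delta(t-\tau_2)\|^2\big).$$

By (16), $\mathbb E\int_0^\infty|G|<\infty$. Hence $\mathbb EY$ is bounded. The martingale is then bounded in $L^1$ and converges almost surely, so $Y$ is almost surely bounded. This proves (13).

Finally, $\mathbf 1_N^T\mathcal L=0$ gives $\mathbf 1_N^Tx(t)=\mathbf 1_N^Tx(0)+\mathbf 1_N^TZ(t)$. The average of the states is thus a martingale, and it is bounded in $L^2$ by (3), (9) and (16). It converges in both senses to a limit with mean $\frac1N\sum_ix_i(0)$. By (13), every agent converges to that limit.

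(b) Condition (14) gives $\beta<1-h$, which implies (12). The left side of (15) is positive at zero and strictly decreases to $-\infty$ on $[0,\infty)$. For $0<\gamma\le\gamma_{\tau_2}$ we therefore have $\beta e^{\gamma\tau_2}\le1-h-g$. In particular $g+h\le1$, so $\gamma\le k\lambda_2$ and $\gamma\tau_1\le gh\le\min\{g,\frac14\}$. Hence $e^{-\gamma\tau_1}\ge1-g$ and $e^{\gamma\tau_1}\le2$, and

$$\Phi(\gamma)\ge1+(1-g)^2-2h^2-2(1+h)(1-h-g)=g^2+2gh>0.$$

(c) Take $y\in H\setminus\{0\}$ with $\mathcal Ly=\lambda_2y$.

If $k\le0$, choose $\psi\equiv y$. Then $\mathbb E\delta(t)=\varphi(t)y$, where $\dot\varphi(t)=|k|\lambda_2\varphi(t-\tau_1)$ and $\varphi=1$ on $[-\tau,0]$. So $\varphi\ge1$, and consensus fails.

If $k\ge\frac N{(N-1)\underline\sigma^2}$, then $q(t)\ge2kW(t-\tau_2)$ by (3). Choose $\psi(t)=e^{k\lambda_2t}y$, so that $k\int_{-\tau_1}^0W\le\frac12\|y\|^2$. Integrating (10) and using $D\ge0$ gives, for $t\ge\tau$,

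$$V(t)+2k\int_{t-\tau_2}^tW\ \ge\ V(0)-k\int_{-\tau_1}^0W\ \ge\ \tfrac12\|y\|^2.$$

Since $W\le\lambda_NV$, the variance $V$ cannot tend to zero. ∎

**Remark 4.1.** Parts (b) and (c) contain Theorem 4.2 of [ZLZ], including its rates $\gamma_{\tau_2}$ and $\gamma_{\tau_2}/2$. Necessity is proved there for linear intensities and $2\tau_2\ge\tau_1$. Part (c) needs neither restriction.

## 5 Examples

**Additive noise case.** Take two agents, with $a_{21}=1$ as the only edge, and let $c(t)=(1+t)^{-1/3}$. The graph is a spanning tree. Conditions (C1), (C3) and (C5) hold, and so does the delay bound in Remark 3.1 for large $t_0$. By Corollary 3.4 and Theorems 3.5 and 3.6(c), both agents converge to $x_1(0)$ in mean square and almost surely. Yet (C2) fails. The necessity arguments of [ZLZ] require $\sum_{i,j}\pi_i^2a_{ij}\sigma_{ji}^2>0$, and this sum vanishes here because $\pi=(1,0)^T$.

**Multiplicative noise case.** Take the four-agent path considered in [ZLZ], with $\lambda_N=2+\sqrt2$, $\bar\sigma=2$ and $\tau_1=3.5$. Condition (14) admits positive gains up to about $0.0669$, and condition (12) admits them up to about $0.0836$. Both ranges are valid for every $\tau_2$.

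## 6 Conclusion

With additive noises and a nonnegative gain with divergent integral, consensus depends on the graph and on the sequence $(v_l)$, and does not depend on the delay. With multiplicative noises on a connected undirected graph, the variance identity and one orthogonality relation yield the known sufficient condition, its rates and the known necessary condition. In the second case a gap remains between the two conditions, and our argument uses the symmetry of $\mathcal L$, so it does not cover directed graphs.

## References

Appleby, J. A. D., Cheng, J., and Rodkina, A. (2013). Classification of the asymptotic behaviour of globally stable linear differential equations with respect to state-independent stochastic perturbations. arXiv:1310.2345.

Borkar, V. S. (1998). Asynchronous stochastic approximations. *SIAM J. Control Optim.*, 36, 840–851.

Chan, T., and Williams, D. (1989). An "excursion" approach to an annealing problem. *Math. Proc. Cambridge Philos. Soc.*, 105, 169–176.

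Haskovec, J. (2020). Asymptotic and exponential decay in mean square for delay geometric Brownian motion. arXiv:2005.03752.

Huang, M., and Manton, J. H. (2009). Coordination and consensus of networked agents with noisy measurements: stochastic algorithms and asymptotic behavior. *SIAM J. Control Optim.*, 48, 134–161.

Kushner, H. J., and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Li, T., Wu, F., and Zhang, J.-F. (2014). Multi-agent consensus with relative-state-dependent measurement noises. *IEEE Trans. Automat. Control*, 59, 2463–2468.

Li, T., and Zhang, J.-F. (2009). Mean square average-consensus under measurement noises and fixed topologies: necessary and sufficient conditions. *Automatica*, 45, 1929–1936.

Liu, J., Liu, X., Xie, W.-C., and Zhang, H. (2011). Stochastic consensus seeking with communication delays. *Automatica*, 47, 2689–2696.

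Ni, Y.-H., and Li, X. (2013). Consensus seeking in multi-agent systems with multiplicative measurement noises. *Systems Control Lett.*, 62, 430–437.

Olfati-Saber, R., and Murray, R. M. (2004). Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automat. Control*, 49, 1520–1533.

Ren, W., and Beard, R. W. (2005). Consensus seeking in multiagent systems under dynamically changing interaction topologies. *IEEE Trans. Automat. Control*, 50, 655–661.

Wang, I.-J., Chong, E. K. P., and Kulkarni, S. R. (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.*, 28, 784–801.

Wang, M., Zong, X., Wang, J., and Zhang, J.-F. (2026). Differential privacy of initial histories in multi-agent consensus with communication delays. arXiv:2606.15135.

Zong, X., Li, T., and Zhang, J.-F. (2018). Consensus conditions of continuous-time multi-agent systems with additive and multiplicative measurement noises. *SIAM J. Control Optim.*, 56, 19–52.

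[ZLZ] Zong, X., Li, T., and Zhang, J.-F. (2019). Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises. *Automatica*, 99, 412–419. arXiv:1602.00069.
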